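\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ho}{\mathcal{H}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tx}{\tilde{x}}

\begin{document}

\title{On the Divergence of a Non-linear Ensemble Kalman Smoother}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
EnKS-4DVAR is a Levenberg--Marquardt (LM) method with a constant penalty, whose linearized problems are solved by the ensemble Kalman smoother. Bergou, Gratton, and Mandel proved that each of its iterates approaches the exact LM iterate as the finite difference step vanishes and the ensemble grows. We study how far this result extends. We give a polynomial problem on which exact LM converges from every starting point and for every positive penalty, while EnKS-4DVAR, with tangent operators or a step at most $1/2$, diverges almost surely for every ensemble size $N\ge4$. With tangent operators and strictly increasing sizes $N_j\ge4$, it converges almost surely on this problem if and only if $\sum_j2^{-j}\log N_j=\infty$. For $C^2$ operators with growth of degree $s>1$ and an LM sequence with a linearly attracting limit, the tangent version has $L^p$ error $O(N^{-1/2})$ for $\log_sN-O(1)$ iterations, and its mean error can exceed $e^N$ after $\log_sN+O(1)$ iterations. Finally, a nondecreasing bound $g(t)\ge2+t^2$ can replace polynomial growth in the $L^p$ convergence theorem if and only if every iterate $g\circ\dots\circ g$ is eventually below $e^t$.
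\end{abstract}

\section{Introduction}

Weak-constraint four-dimensional variational data assimilation (4DVAR) estimates the trajectory of a system by solving a nonlinear least squares problem. The Levenberg--Marquardt (LM) method reduces this problem to a sequence of linear smoothing problems. In the EnKS-4DVAR method of Mandel, Bergou, and Gratton \cite{MBG}, each of them is solved by an ensemble Kalman smoother (EnKS), with finite differences in place of tangent operators.

The purpose of this paper is to find the limits of the convergence theory of Bergou, Gratton, and Mandel \cite{BGM}. They assume that the operators and their Jacobians grow at most polynomially, and they fix the iteration number $j$. They prove that the $j$-th iterate with tangent operators converges to the $j$-th LM iterate in every $L^p$ as the ensemble sizes grow. Using bounded second derivatives, they also show that the finite difference iterate converges to the tangent one in probability. This leaves three questions. Does the ensemble method converge whenever exact LM does? For how many iterations does a given ensemble size keep the $L^p$ error small? Is polynomial growth needed?

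Large-ensemble limits for a fixed number of filtering steps were obtained in \cite{MCB,LMT,KM}, and non-asymptotic bounds for ensemble updates in \cite{AS}. Time-uniform bounds for linear filters appeared recently in \cite{DNR,CSW}. Kelly, Majda, and Tong \cite{KMT} constructed a model on which an ensemble filter blows up in time although the signal stays bounded. Here the time window is fixed, and it is the optimization that diverges. For LM methods with random models, almost sure convergence was proved in \cite{BGV,BDKR}. Those methods test each step and adapt the penalty, whereas the algorithm of \cite{BGM} accepts every step. Sample sizes in general simulation-based recursions are studied in \cite{PGGH}, where geometric growth is the efficient choice for linearly convergent recursions. We know of no earlier divergence theorem for EnKS-4DVAR on a problem where exact LM converges.

We answer the three questions as follows. First, we consider one time step of the model $z\mapsto(|z|^2,|z|^4,0)$ on $\mathbf R^3$, with the state observed directly. The objective has a single critical point, and exact LM converges to it from every starting point, for every positive penalty. Yet EnKS-4DVAR tends to infinity almost surely, for every positive penalty, every constant ensemble size $N\ge4$, and every finite difference step $0\le\tau\le1/2$, where $\tau=0$ means tangent operators (Theorem \ref{thm:div}). For $\tau=0$ and strictly increasing sizes $N_j\ge4$, almost sure convergence on this problem holds exactly when
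\[
\sum_{j\ge1}2^{-j}\log N_j=\infty
\]
(Theorem \ref{thm:sizes}). Thus $N_j\approx\exp(2^j/j)$ is enough, and $N_j\approx\exp(2^j/j^2)$ is not.

Second, suppose that the operators are $C^2$ with growth of degree $s>1$, and that the LM iterates tend to a linearly attracting point. Then the tangent version has $L^p$ error $O(N^{-1/2})$ for $j\le\log_sN-O(1)$. On a scalar problem of this kind, the mean error exceeds $e^N$ for $j\ge\log_sN+O(1)$ (Theorem \ref{thm:horizon}). The worst-case number of accurate iterations is therefore determined up to an additive constant.

Third, let $g(t)\ge2+t^2$ be nondecreasing. The $L^p$ convergence of the iterates holds for all problems whose operators and Jacobians are $O(g(|x|))$ if and only if every iterate of $g$ is eventually below $e^t$ (Theorem \ref{thm:growth}). Under this condition the finite difference limit also holds in $L^p$, as asked in the conclusion of \cite{BGM}.

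The examples rest on one mechanism. The error of the EnKS scales with the residual of the linearized problem, and spurious correlations carry this error into directions that the data do not constrain. The next linearization then has a larger residual. Spurious correlations are a familiar source of error in smoothers \cite{RBMM}, and errors proportional to the residual are known for sketched least squares \cite{Sarlos}. The idea of weighing a rare initial excursion against doubly exponential growth comes from work on explicit Euler schemes \cite{RT,HJK}. There the deterministic scheme is itself unstable far from the origin. In our polynomial problem the deterministic iteration converges globally, and the growth is sustained by sampling error.

Section \ref{sec:prelim} collects Gaussian estimates, and Section \ref{sec:problem} states the problem and the algorithms. Section \ref{sec:solver} bounds the error of one EnKS solve, independently of the size of the Jacobians. Section \ref{sec:div} treats the polynomial problem, and Section \ref{sec:Lp} treats convergence in $L^p$.

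\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean or spectral norm, $|x|_A^2=x^\T Ax$, and $\|X\|_p=(E|X|^p)^{1/p}$. A bar denotes an ensemble mean, and sample covariances are normalized by $N-1$. Symmetric matrices are compared in the positive semidefinite order. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they do not depend on the ensemble sizes or on the iteration number.

\begin{lemma}[Gaussian inequalities]\label{lem:gauss}
Let $\xi$ be a standard normal vector.
\begin{enumerate}
\item[(a)] For finitely many vectors $f_i$ and numbers $t_i>0$,
$\Pb(|f_i\cdot\xi|\le t_i\text{ for all }i)\ge\prod_i\Pb(|f_i\cdot\xi|\le t_i)$.
\item[(b)] If $\mathcal E=-\mathcal E$ is a Borel set, then $\Pb(\xi\in h+\mathcal E)\ge e^{-|h|^2/2}\,\Pb(\xi\in\mathcal E)$ for every $h$.
\end{enumerate}
\end{lemma}

Part (a) is \v{S}id\'ak's inequality \cite{Sidak}. Part (b) holds because its left side equals $e^{-|h|^2/2}E[\cosh(h\cdot\xi)1_{\mathcal E}(\xi)]$.

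\begin{lemma}[Sample moments]\label{lem:wishart}
Let $\bar\xi$ and $S$ be the sample mean and covariance of $N>D$ independent standard normal vectors in $\mathbf R^D$, and let $\kappa=\max(1,|S|)\max(1,|S^{-1}|)$. For each $a\ge0$ there are $c,C$, depending only on $a$ and $D$, such that
\[
\big\|\kappa^a(|\bar\xi|+\kappa-1)\big\|_p\le C\sqrt{p/N}\qquad\text{for }1\le p\le cN.
\]
\end{lemma}

\begin{proof}
Taking $c$ small, we may assume $N\ge4D$. Let $q$ be an integer with $1\le q\le N/4$. Each entry of $S-I$ is distributed as a mean of $N-1$ i.i.d.\ centered subexponential variables. Bernstein's inequality and the normality of $\bar\xi$ give $\|S-I\|_q+\|\bar\xi\|_q\le C\sqrt{q/N}$.

Each diagonal entry of $S^{-1}$ is distributed as $(N-1)/\chi^2_{N-D}$ \cite[Section 3.2]{Muirhead}, and
\[
E(\chi^2_{N-D})^{-q}=\prod_{l=1}^q(N-D-2l)^{-1}\le(4/N)^q.
\]
Hence $\|S^{-1}\|_q\le4D$. Since $\kappa-1\le2|S-I|\max(1,|S^{-1}|)$, the claim follows from H\"older's inequality.
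\end{proof}

\section{The nonlinear data assimilation problem}\label{sec:problem}

The unknown is $x=(x_0,\dots,x_k)$ with $x_i\in\mathbf R^m$, and the 4DVAR objective is
\[
J(x)=|x_0-x_{\mathrm b}|^2_{B^{-1}}+\sum_{i=1}^k|x_i-\M_i(x_{i-1})|^2_{Q_i^{-1}}+\sum_{i=1}^k|y_i-\Ho_i(x_i)|^2_{R_i^{-1}}.
\]
The covariances $B,Q_i,R_i$ are positive definite. The operators $\M_i,\Ho_i$ are continuously differentiable, and any deterministic forcing is included in $\M_i$.

Fix a penalty $\gamma>0$. Let $J_x(x')$ be obtained from $J(x')$ by linearizing all operators at $x$ and adding $\gamma\sum_{i=1}^k|x_i'-x_i|^2$. Define the LM map and the \emph{residual} by
\[
\Phi(x)=\mathop{\mathrm{argmin}}_{x'}J_x(x'),\qquad\rho(x)=J_x(\Phi(x))^{1/2}.
\]
Both are continuous, and $\Phi$ is $C^1$ when the operators are $C^2$. From $J_x(x)=J(x)$, and from the background and penalty terms of $J_x$,
\begin{equation}\label{eq:rho}
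\rho(x)^2\le J(x),\qquad|\Phi(x)|\le C(1+|x|+\rho(x)).
\end{equation}

\begin{algorithm}[LM method]
Given $x^0$, set $x^j=\Phi(x^{j-1})$ for $j=1,2,\dots$
\end{algorithm}

For $0\le\tau\le1$, put $D_\tau f(x;h)=\int_0^1f'(x+t\tau h)h\,dt$. This equals $(f(x+\tau h)-f(x))/\tau$ for $\tau>0$, and $f'(x)h$ for $\tau=0$.

\begin{algorithm}[EnKS-4DVAR]\label{alg:ens}
Given $\tx^0=x^0$, $\tau\in[0,1]$, and deterministic sizes $N_j\ge2$, compute $\tx^j$ from $x=\tx^{j-1}$ and $N=N_j$ as follows. Let $\tilde y_i=(y_i,x_i)$, $\tilde\Ho_i=(\Ho_i,\mathrm{id})$, and $\tilde R_i=\mathrm{diag}(R_i,\gamma^{-1}I)$. For $n=1,\dots,N$, draw
\[
X_0^n\sim\mathcal N(x_{\mathrm b},B),\qquad V_i^n\sim\mathcal N(0,Q_i),\qquad W_i^n\sim\mathcal N(0,\tilde R_i),
\]
independently of each other and of earlier iterations. For $i=1,\dots,k$, set
\begin{align*}
X_i^n&=\M_i(x_{i-1})+D_\tau\M_i(x_{i-1};X_{i-1}^n-x_{i-1})+V_i^n,\\
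h_n&=D_\tau\tilde\Ho_i(x_i;X_i^n-\bar X_i),\\
\hat K&=\Big(\frac1{N-1}\sum_n(X_{0:i}^n-\bar X_{0:i})h_n^\T\Big)\Big(\frac1{N-1}\sum_nh_nh_n^\T+\tilde R_i\Big)^{-1},\\
X_{0:i}^n&\leftarrow X_{0:i}^n+\hat K\big(\tilde y_i-W_i^n-\tilde\Ho_i(x_i)-D_\tau\tilde\Ho_i(x_i;X_i^n-x_i)\big).
\end{align*}
Return $\tx^j=\bar X_{0:k}$.
\end{algorithm}

For $\tau=0$ and $\tau>0$, these are Algorithms 6.4 and 6.10 of \cite{BGM}. The initial ensemble is centered at $x_{\mathrm b}$, as the linearized system in \cite[Lemma 6.2]{BGM} requires. When we study a single iteration, we call its input $x$ and its output $x^+$.

\section{The error of the EnKS as a linear solver}\label{sec:solver}

The a priori bound in \cite[Lemma 6.6]{BGM} picks up powers of the Jacobians at every time step. To obtain sharp exponents, we need a bound in which the Jacobians do not appear.

\begin{theorem}\label{thm:solver}
Let $\tau=0$. There is a random variable $\Xi\in[0,\infty]$, which is a function of the random draws of the iteration only, such that
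\[
|x^+-\Phi(x)|\le\Xi\,(1+\rho(x))\quad\text{for all }x,\qquad\|\Xi\|_p\le C\sqrt{p/N}\quad\text{for }1\le p\le cN.
\]
The constants depend only on $k$, the dimensions, $|B|$, and $\gamma$.
\end{theorem}

\begin{proof}
Collect the draws of member $n$, centered and whitened, in a standard normal vector $\xi^n\in\mathbf R^D$. If $N\le D$, put $\Xi=\infty$. Otherwise let $S$ and $\kappa$ be as in Lemma \ref{lem:wishart}, and put $\alpha=\min(1,\lambda_{\min}(S))$, so that $\alpha I\le S\le\alpha\kappa I$ and $\alpha\kappa\ge1$.

We compare the EnKS with the Kalman smoother for $J_x$. At any stage, let $\mu$ and $P$ be the mean and covariance of the composite state in the Kalman smoother. At the same stage, $X^n-\bar X=T(\xi^n-\bar\xi)$ for a random matrix $T$ common to all members. The columns of $T$ that belong to draws not yet used are zero. The sample covariance is $\hat P=TST^\T$. With $\tilde P=TT^\T$, we have $\alpha\tilde P\le\hat P\le\alpha\kappa\tilde P$.

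Initially $\tilde P=P$, and a forecast step transforms $\tilde P$ and $P$ by the same formula. Consider an analysis step with composite observation matrix $H$, error covariance $R$, and data $y$. Mark updated quantities by a superscript $a$. Put $\Sigma=HPH^\T+R$, $K=PH^\T\Sigma^{-1}$, and
\[
\mathcal C(K',P)=(I-K'H)P(I-K'H)^\T+K'RK'^\T=P^a+(K'-K)\Sigma(K'-K)^\T.
\]
This is the Joseph form of the covariance update. It shows that $K$ minimizes $\mathcal C(\cdot,P)$, and likewise $\hat K$ minimizes $\mathcal C(\cdot,\hat P)$. Also, $\tilde P^a=\mathcal C(\hat K,\tilde P)$. If $P\le\tilde P\le\kappa^{i-1}P$ before the $i$-th analysis, then
\[
P^a\le\mathcal C(\hat K,P)\le\tilde P^a\le\alpha^{-1}\mathcal C(\hat K,\hat P)\le\alpha^{-1}\mathcal C(K,\hat P)\le\kappa^iP^a.
\]
By induction, at every analysis step,
\begin{equation}\label{eq:joseph}
\mathcal C(\hat K,P)\le\kappa^kP^a,\qquad|P^{-1/2}(\hat P-P)P^{-1/2}|\le\kappa^k-1.
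\end{equation}

Let $e=\bar X-\mu$ and $\delta=y-H\mu$. The identity $\hat K-K=(I-\hat KH)(\hat P-P)H^\T\Sigma^{-1}$ gives
\[
e^a=(I-\hat KH)\big(e+(\hat P-P)H^\T\Sigma^{-1}\delta\big)-\hat K\bar W.
\]
By \eqref{eq:joseph}, the matrices $(P^a)^{-1/2}(I-\hat KH)P^{1/2}$ and $(P^a)^{-1/2}\hat KR^{1/2}$ have norms at most $\kappa^{k/2}$. Since $|P^{1/2}H^\T\Sigma^{-1/2}|\le1$,
\begin{equation}\label{eq:err}
|e^a|_{(P^a)^{-1}}\le\kappa^{k/2}\big(|e|_{P^{-1}}+(\kappa^k-1)|\delta|_{\Sigma^{-1}}+|\bar\xi|\big).
\end{equation}
Initially $|e|_{P^{-1}}\le|\bar\xi|$, and a forecast step increases $|e|_{P^{-1}}$ by at most $|\bar\xi|$.

Completing the square at each analysis step gives
\[
J_x(x')=|x'-\mu|^2_{P^{-1}}+\sum_{i=1}^k|\delta_i|^2_{\Sigma_i^{-1}},
\]
with the final $\mu$ and $P$. Hence the final mean is $\Phi(x)$, each $|\delta_i|_{\Sigma_i^{-1}}$ is at most $\rho(x)$, and the final covariance satisfies $P^{-1}\ge\mathrm{diag}(B^{-1},\gamma I)$. Iterating \eqref{eq:err} and using $\kappa^k-1\le k\kappa^k(\kappa-1)$, we may take $\Xi=C\kappa^{k^2+k}(|\bar\xi|+\kappa-1)$. Lemma \ref{lem:wishart} bounds its moments.
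\end{proof}

\section{Divergence of EnKS-4DVAR}\label{sec:div}

\subsection{Problems with one time step}

All our examples have $k=1$, $x_{\mathrm b}=y_1=0$, $B=Q_1=I$, $\Ho_1=\mathrm{id}$, and $R_1=RI$ with a scalar $0<R\le1$. Writing $x=(z,v)$ and $\M=\M_1$,
\begin{equation}\label{eq:J1}
J(z,v)=|z|^2+|v-\M(z)|^2+|v|^2/R.
\end{equation}
The observation and the penalty combine into one observation $\eta$ with covariance $rI$, where
\[
r=(\gamma+1/R)^{-1},\qquad\theta=\gamma r\in(0,1),\qquad\eta=\theta v.
\]
Note that $r=R(1-\theta)$.

Write $Z^n$ for the initial members, which are standard normal. The forecasts are
\[
X^n=\M(z)+D_\tau\M(z;Z^n-z)+V^n.
\]
Let $A$ and $F$ be the matrices with columns $(Z^n-\bar Z)/\sqrt{N-1}$ and $(X^n-\bar X)/\sqrt{N-1}$. Apply the identity $Y^\T(YY^\T+\tilde R)^{-1}=(I+Y^\T\tilde R^{-1}Y)^{-1}Y^\T\tilde R^{-1}$ to $Y=\binom FF$. One iteration of Algorithm \ref{alg:ens} becomes
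\begin{equation}\label{eq:step}
\begin{gathered}
d=\eta-\bar W-\bar X,\qquad w=F^\T(FF^\T+rI)^{-1}d,\\
z^+=\bar Z+Aw,\qquad v^+=\bar X+Fw,
\end{gathered}
\end{equation}
where $\bar W\sim\mathcal N(0,(r/N)I)$ is independent of all $Z^n$ and $V^n$. Since $\sum_nw_n=0$,
\begin{equation}\label{eq:omega}
z^+=\sum_n\omega_nZ^n,\qquad\omega_n=\frac1N+\frac{w_n}{\sqrt{N-1}},\qquad|\omega|^2=\frac1N+\frac{|w|^2}{N-1}.
\end{equation}
The weights $\omega_n$ depend on the initial members only through the forecasts.

\begin{lemma}\label{lem:kick}
Let $z^*\in\mathbf R^m$, $t=1+|x|+|z^*|$, and $\Gamma=t+\sup_{|z'|\le t}(|\M(z')|+|\M'(z')|)$. For all $N\ge2$ and $\tau\in[0,1]$,
\[
\Pb\big(|z^+-z^*|\le2,\ |v^+|\le2\big)\ge\exp(-CN\Gamma^4),
\]
where $C$ depends only on $m$ and $r$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:gauss}(b), the event that $|Z^n-z^*|\le1$ for all $n$ has probability at least $\exp(-CN\Gamma^2)$. On this event, $|A|\le\sqrt2$ and $|\bar X-\bar V|\le2\Gamma^2$. Condition on such $Z^n$ and apply the same lemma to $\bar V$ and $\bar W$. With probability at least $\exp(-CN\Gamma^4)$, both $|\bar X|$ and $|\eta-\bar W|$ are at most $\sqrt r/2$. Then $|d|\le\sqrt r$, $|w|\le|d|/(2\sqrt r)\le1/2$, and $|Fw|\le|d|\le1$. The claim follows from \eqref{eq:step}.
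\end{proof}

\subsection{A polynomial problem on which the LM method converges}

For the rest of this section, we take
\begin{equation}\label{eq:poly}
m=3,\qquad\M(z)=(|z|^2,|z|^4,0),\qquad R=10^{-10}.
\end{equation}
The value of $R$ is not optimized, and it is used only in Lemma \ref{lem:LM}. Eliminating $v$ from \eqref{eq:J1} leaves $|z|^2+(|z|^4+|z|^8)/(1+R)$. Thus the origin is the minimizer and the only critical point. We write $u=|z|^2$ and $\Psi(x)=1+u+|v|$.

The next lemma shows that LM converges globally, even when its steps are slightly perturbed.

\begin{lemma}\label{lem:LM}
For every $\gamma>0$ there is $C_1\ge1$ with the following property. Let $\hat x^0,\hat x^1,\dots$ be any sequence, and let $\varepsilon_j=|\hat x^j-\Phi(\hat x^{j-1})|$.
\begin{enumerate}
\item[(a)] If $\varepsilon_1,\dots,\varepsilon_j\le r$, then $\Psi(\hat x^j)\le C_1\Psi(\hat x^0)^6$.
\item[(b)] If $\varepsilon_j\le r$ for all $j$ and $\varepsilon_j\to0$, then $\hat x^j\to0$.
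\end{enumerate}
\end{lemma}

\begin{proof}
Consider one step with error $\varepsilon$, and mark the new quantities by a superscript $+$. The third component of $v$ does not affect the other variables in $\Phi$, and $|v_3^+|\le\theta|v_3|+\varepsilon$. In this proof, $\eta$ therefore stands for $(\eta_1,\eta_2)$, and $\eta_-$ is its componentwise negative part.

Let $\ell(z')$ be the linearization of $\M$ at $z$. The exact step $(z',v')=\Phi(x)$ has $v'=(\theta v+r\ell(z'))/(1+r)$, where $z'$ minimizes $|z'|^2+|\theta v-\ell(z')|^2/(1+r)$. Hence $z'=\lambda z$, with
\[
\lambda=\frac{2u+12u^3+2\eta_1+4u\eta_2}{\Delta},\qquad\Delta=1+r+4u+16u^3.
\]
The first two components of $\ell(z')$ are $(u(2\lambda-1),u^2(4\lambda-3))=\Pi\eta+b$, where
\[
\Pi=\frac{4u}{\Delta}\begin{bmatrix}1&2u\\2u&4u^2\end{bmatrix},\qquad
b=\frac1\Delta\begin{bmatrix}u(8u^3-1-r)\\-u^2(4u+3+3r)\end{bmatrix}.
\]
The matrix $\Pi$ has nonnegative entries and norm at most $1$. From $\Delta\ge\max(4u,16u^2,16u^3)$ and $\Delta\ge|8u^3-1-r|$, we get $|b|\le3u$ and $|b_-|\le1$. Consequently,
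\begin{equation}\label{eq:eta}
|\eta^+|\le\theta|\eta|+3ru+\varepsilon,\qquad|\eta^+_-|\le\theta|\eta_-|+r+\varepsilon,\qquad|v^+|\le\theta|v|+3u+\varepsilon.
\end{equation}
Next, $(2u+12u^3)/\Delta\le3/4$ and $|z|(2+4u)/\Delta\le2/\max(1,|z|)^3$. Using $(a+a')^2\le\frac43a^2+4a'^2$, we obtain
\begin{equation}\label{eq:u}
u^+\le\frac34u+\frac{32|\eta|^2}{\max(1,u)^3}+8\varepsilon^2.
\end{equation}
Inequalities \eqref{eq:eta} and \eqref{eq:u} hold for every $\varepsilon\ge0$. From now on, $\varepsilon\le r$.

Suppose $u\ge\max(1,|\eta_-|)$. Then the numerator of $\lambda$ is at least $6u^3+2|\eta|$, and $\Delta\le22u^3$. Thus $|z^+|\ge|z|(1+|\eta|/u^3)/11$. With $\Lambda=11^6$, this gives $\Lambda(u^+)^3\ge u^3+|\eta|\ge|\eta^+|$. We have shown that
\begin{equation}\label{eq:enter}
u\ge\max(1,|\eta_-|)\quad\Longrightarrow\quad|\eta^+|\le\Lambda(u^+)^3.
\end{equation}

For $U\ge1$, let
\[
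\mathcal E_U=\{x:\ |\eta_-|\le U,\ |\eta|\le\Lambda\max(U,u)^3\}.
\]
This set is invariant. Indeed, $|\eta_-^+|\le\theta U+2R(1-\theta)\le U$. If $u\ge U$, then \eqref{eq:enter} applies. If $u<U$, then $|\eta^+|\le\theta\Lambda U^3+4R(1-\theta)U\le\Lambda U^3$.

On $\mathcal E_U$ we have $|\eta|^2/\max(1,u)^3\le\Lambda|\eta|+\Lambda^2U^6$, and the last term can be dropped when $U=1$. Put $\mathcal L=|\eta|+24ru$. Since $768\Lambda R\le1/2$, inequalities \eqref{eq:eta} and \eqref{eq:u} give
\begin{equation}\label{eq:lyap}
\mathcal L^+\le q\mathcal L+2\varepsilon+CU^6,\qquad q=\max\Big(\frac{1+\theta}2,\frac78\Big)<1,
\end{equation}
again without the last term when $U=1$.

For (a), take $U=\Psi(\hat x^0)$. Then $\hat x^0\in\mathcal E_U$, and \eqref{eq:lyap} bounds $\mathcal L$ by $CU^6$ up to time $j$.

For (b), \eqref{eq:eta} gives $\limsup|\eta_-|\le2R$, so $|\eta_-|\le1$ from some time on. If $u\ge1$ at a later time, the next point is in $\mathcal E_1$ by \eqref{eq:enter}. Otherwise $\limsup|\eta|\le4R$, and the sequence enters $\mathcal E_1$ as well. Now \eqref{eq:lyap} with $U=1$ gives $\mathcal L\to0$. Since also $v_3\to0$, the proof is complete.
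\end{proof}

\subsection{Divergence of the ensemble iterates}

The tangent to the parabola $u\mapsto(u,u^2)$ passes at a distance of about $u/2$ from the origin when $u$ is large. This is a residual that the linearized model cannot remove. We show that it forces large weights in \eqref{eq:omega}, and that these weights move $z$ far in the directions orthogonal to $z$.

\begin{lemma}\label{lem:amp}
There is an absolute constant $C_0\ge120$ with the following property. Let $\tau\in[0,1/2]$, $N\ge4$, and $L\ge\max(N,120)$. If $|z|\ge L^6$ and $|v|\le|z|^2/8$, then with probability at least $1-C_0N/L$,
\[
|z^+|\ge|z|^2/L^6\qquad\text{and}\qquad|v^+|\le|z^+|^2/8.
\]
\end{lemma}

\begin{proof}
Put $\sigma=1-\tau$ and $a_n=2\sigma z\cdot Z^n+\tau|Z^n|^2$, so that $|z+\tau(Z^n-z)|^2=\sigma^2u+\tau a_n$. For all $\tau\in[0,1/2]$,
\[
X^n=\big(a_n-\sigma u,\ \ 2\sigma^2ua_n+\tau a_n^2-(\sigma+\sigma^2+\sigma^3)u^2,\ \ 0\big)+V^n.
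\]
The vector $\nu=(1,-1/(2\sigma^2u),0)$ satisfies $|\nu|\le2$ and
\begin{equation}\label{eq:normal}
\nu\cdot X^n=\frac{1+\sigma-\sigma^2}{2\sigma}\,u+b_n,\qquad b_n=\nu\cdot V^n-\frac{\tau a_n^2}{2\sigma^2u}.
\end{equation}
The coefficient of $u$ is at least $1/2$.

Let $Z^n_\perp$ be the projection of $Z^n$ on the plane orthogonal to $z$. We claim that each of the following fails with probability at most $CN/L$:
\begin{enumerate}
\item[(i)] $|\bar W|\le L$, and $|Z^n|\le L$, $|V^n|\le L$, $|Z_\perp^n|\ge1/L$ for all $n$;
\item[(ii)] $FF^\T\ge L^{-2}I$;
\item[(iii)] $|z^+|\ge L^{-1}\max_n|\omega_n||Z_\perp^n|$.
\end{enumerate}
For (i), use a union bound.

For (ii), fix a row of $F$, and condition on all $Z^n$ and on the other two components of all $V^n$. Since $N\ge4$, there is a unit vector orthogonal to the other two rows and to $(1,\dots,1)$. Its product with the fixed row is normal with variance $1/(N-1)$. So the distance of this row from the span of the others is at least $2/L$, except with probability $2\sqrt N/L$. The trace of $(FF^\T)^{-1}$ is the sum of the inverse squares of these three distances, which gives (ii).

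For (iii), the weights are functions of $z\cdot Z^n$, $|Z^n_\perp|$, $V^n$, and $\bar W$. The polar angles of the $Z_\perp^n$ are uniform, mutually independent, and independent of these variables. Choose $n$ attaining the maximum in (iii), and condition on everything except its angle. By \eqref{eq:omega}, the projection of $z^+$ on the plane is uniform on a circle of radius $|\omega_n||Z_\perp^n|$. A disc of $1/L$ times this radius covers at most a fraction $1/L$ of the circle. This proves the claim.

Suppose now that (i)--(iii) hold. Then $|a_n|\le3|z|L$ and $|b_n|\le10L^2$. By \eqref{eq:normal},
\[
|F^\T\nu|\le12L^2,\qquad|\nu\cdot d|\ge u/2-10L^2-u/4-2L\ge u/8.
\]
From \eqref{eq:step}, $F^\T(d-Fw)=rw$, so (ii) gives $|d-Fw|\le L|w|$. Therefore
\[
u/8\le|\nu\cdot Fw|+2|d-Fw|\le13L^2|w|,
\]
and $|w|\ge u/L^3$. By \eqref{eq:omega}, $\max_n|\omega_n|\ge|w|/N\ge|w|/L$. Hence (i) and (iii) give
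\[
|z^+|\ge|w|/L^3\ge u/L^6\ge L^6.
\]
Finally, $v^+=\eta-\bar W-(d-Fw)$, so
\[
|v^+|\le u/8+L+L|w|\le15L^2|w|\le15L^5|z^+|\le|z^+|^2/8.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:div}
Consider problem \eqref{eq:J1}, \eqref{eq:poly}, with any $\gamma>0$ and any $x^0$. The LM iterates $x^j$ converge to the minimizer. For any $\tau\in[0,1/2]$ and any sizes $N_j\ge4$, the iterates of EnKS-4DVAR satisfy the following.
\begin{enumerate}
\item[(a)] If $\sum_j2^{-j}\log N_j<\infty$, then with positive probability $|\tx^j|\ge\exp(2^j)$ for all $j\ge1$.
\item[(b)] If the $N_j$ are bounded, then $|\tx^j|\to\infty$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
The convergence of LM is Lemma \ref{lem:LM}(b) with $\varepsilon_j=0$.

For (a), write $\tx^j=(z^j,v^j)$, put $L_j=C_02^jN_j$, and define $t_j$ by
\[
\log t_j=2^j\Big(1+12\sum_{l>j}2^{-l}\log L_l\Big).
\]
The series converges by assumption. We have $t_j\ge\exp(2^j)$, $t_{j-1}\ge L_j^6$, and $t_{j-1}^2/L_j^6\ge t_j$. Let $\Omega_j$ be the event that $|z^j|\ge t_j$ and $|v^j|\le|z^j|^2/8$. Lemma \ref{lem:kick} with $|z^*|=t_1+2$ gives a lower bound for $\Pb(\Omega_1)$. By Lemma \ref{lem:amp}, for $j\ge2$ the conditional probability that $\Omega_j$ fails, given $\Omega_1,\dots,\Omega_{j-1}$, is at most $2^{-j}$. Hence
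\begin{equation}\label{eq:escape}
\Pb\big(|\tx^j|\ge\exp(2^j)\text{ for all }j\ge1\big)\ge\tfrac12\exp\big(-CN_1(|x^0|+t_1)^{16}\big).
\end{equation}

For (b), let $N_j\le N$ for all $j$. Then $t_1\le CN^{12}$, and the same holds for every shift of the sequence of sizes. Let $\mathcal D$ be the event that $|\tx^j|\to\infty$. By the Markov property and \eqref{eq:escape},
\[
\Pb(\mathcal D\mid\tx^0,\dots,\tx^j)\ge\tfrac12\exp\big(-CN(|\tx^j|+N^{12})^{16}\big).
\]
By L\'evy's zero--one law, the left side tends to zero almost surely outside $\mathcal D$. The right side does not tend to zero outside $\mathcal D$. Thus $\Pb(\mathcal D)=1$.
\end{proof}

The first excursion is the only rare event in this proof. With a constant size $N$ and a first guess satisfying $|z|\ge CN^{12}$ and $|v|\le|z|^2/8$, doubly exponential growth starts at once with probability at least $1/2$.

\subsection{The ensemble sizes needed for convergence}

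The series in Theorem \ref{thm:div}(a) gives the exact threshold.

\begin{theorem}\label{thm:sizes}
Consider problem \eqref{eq:J1}, \eqref{eq:poly}, with any $\gamma>0$ and any $x^0$. Let $\tau=0$ and $4\le N_1<N_2<\cdots$. Then $\tx^j$ converges to the minimizer almost surely if and only if
\[
\sum_{j\ge1}2^{-j}\log N_j=\infty.
\]
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{thm:div}(a). Suppose that the series diverges. Put $\Psi_j=\Psi(\tx^j)$ and $\varepsilon_j=|\tx^j-\Phi(\tx^{j-1})|$.

At $z'=3z/4$, the linearized model equals $(u/2,0,0)$. Evaluating $J_x$ at $(3z/4,0)$ therefore gives
\begin{equation}\label{eq:rhopoly}
\rho(x)\le C\Psi(x).
\end{equation}
By Theorem \ref{thm:solver} with $p=8$, we have $\Pb(\varepsilon_j>N_j^{-1/4}\Psi_{j-1})\le CN_j^{-2}$ for large $j$. Since $N_j\ge j$, the Borel--Cantelli lemma shows that, almost surely,
\begin{equation}\label{eq:BC}
\varepsilon_j\le N_j^{-1/4}\Psi_{j-1}\quad\text{for all large }j.
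\end{equation}
Fix such a realization. For large $j$, \eqref{eq:eta} gives $|v^{j-1}|\le4\Psi_{j-2}$, and then \eqref{eq:eta} and \eqref{eq:u} give
\begin{equation}\label{eq:Psi}
\Psi_j\le C\max\big(\Psi_{j-1},\ \Psi_{j-2}^2,\ N_j^{-1/2}\Psi_{j-1}^2\big).
\end{equation}

We claim that $\Psi_{j-1}\le N_j^{1/48}$ for infinitely many $j$. Put
\[
\psi_j=2^{-j}\log\Psi_j,\qquad n_j=2^{-j}\log N_j,\qquad Y_j=\max(\psi_j,\tfrac34\psi_{j-1})\ge0.
\]
If the claim fails, then $Y_{j-1}\ge\psi_{j-1}\ge n_j/24$ for all large $j$. By \eqref{eq:Psi},
\[
\psi_j\le\max(\psi_{j-1}/2,\ \psi_{j-2}/2,\ \psi_{j-1}-n_j/2)+C2^{-j},
\]
and hence
\[
Y_j\le\max\big(\tfrac34Y_{j-1},\ Y_{j-1}-n_j/2\big)+C2^{-j}\le Y_{j-1}-n_j/96+C2^{-j}.
\]
This contradicts $\sum n_j=\infty$, and the claim follows.

Choose $l$ with $\Psi_{l-1}\le N_l^{1/48}$, so large that \eqref{eq:BC} holds for $j\ge l$ and $C_1N_l^{-1/8}\le r$. Apply Lemma \ref{lem:LM}(a) to the sequence starting at $\tx^{l-1}$. By induction on $j\ge l$,
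\[
\Psi_{j-1}\le C_1N_l^{1/8},\qquad\varepsilon_j\le C_1N_l^{1/8}N_j^{-1/4}\le r.
\]
In particular, $\varepsilon_j\to0$, and Lemma \ref{lem:LM}(b) gives $\tx^j\to0$.
\end{proof}

\section{The limits of convergence in $L^p$}\label{sec:Lp}

\subsection{A scalar problem with prescribed growth}

Let $g:[0,\infty)\to[1,\infty)$ be nondecreasing, with $g(t)\ge t$. Choose a smooth nondecreasing function $\M:\mathbf R\to\mathbf R$ such that
\begin{equation}\label{eq:stair}
\M=0\text{ on }(-\infty,1],\qquad\M=g(a)\text{ on }[a+1,8a]\quad\text{for }a=1,8,8^2,\dots,
\end{equation}
and $\M'\le2g(a)$ on $[a,a+1]$. Then $|\M(z)|+|\M'(z)|\le3g(|z|)$.

We call \eqref{eq:J1} with this model, $R=1$, and $x^0=0$ the \emph{staircase problem} for $g$. The origin is its minimizer, and all its LM iterates are zero. Near the origin, $\Phi(z,v)=(0,\theta v/(1+r))$ is a linear contraction.

\begin{lemma}\label{lem:stair}
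Let $a_1,a_2,\dots$ be powers of $8$, all at least $8^4$, such that $\beta_l=a_{l+1}/g(a_l)\le1$ and $g(a_{l+1})\ge4g(a_l)$. On the staircase problem, for $\tau\in[0,1/2]$ and $2\le N_1,\dots,N_j\le N$,
\[
E|\tx^j|\ge a_j\exp\big(-CNg(8a_1)^4\big)\prod_{l=1}^{j-1}c\beta_l\exp\big(-CN(\beta_l^2+a_l^{-2})\big),
\]
where $c$ and $C$ depend only on $\gamma$.
\end{lemma}

\begin{proof}
Let $\mathcal B_l=\{(z,v):6a_l\le z\le7a_l,\ |v|\le g(a_l)/2\}$. By Lemma \ref{lem:kick} with $z^*=13a_1/2$,
\[
\Pb(\tx^1\in\mathcal B_1)\ge\exp(-CNg(8a_1)^4).
\]
It remains to show that one iteration leads from any $x\in\mathcal B_l$ to $\mathcal B_{l+1}$ with probability at least the $l$-th factor of the product. That factor decreases in $N$, so we may let $N$ be the current ensemble size. Write $a=a_l$, $b=a_{l+1}$, and $G=g(a)$.

If $\max_n|Z^n|\le2a$, then $z$ and all points $z+\tau(Z^n-z)$ lie in $[2a,7a]$, where $\M$ is constant. In this case $X^n=G+V^n$. Define $d$ and $\omega$ from these forecasts, so that they are independent of $Z=(Z^1,\dots,Z^N)$. With $S_V$ the sample variance of the $V^n$,
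\[
d=\eta-\bar W-G-\bar V,\qquad\omega_n=\frac1N+\frac{(V^n-\bar V)\,d}{(N-1)(S_V+r)}.
\]
The event
\[
|\bar V|\le1,\qquad|\bar W|\le1,\qquad S_V\le4,\qquad\frac1{N-1}\sum_n|V^n-\bar V|\ge\frac14
\]
has positive probability for each $N\ge2$, and its probability tends to $1$ as $N\to\infty$. So this probability is at least $c$. On the event, $G/4\le|d|\le2G$ and $S_V\ge1/32$, whence
\[
\sum_n|\omega_n|\ge G/80-1\ge G/160,\qquad|\omega|\le CG.
\]

Condition on such $V^n$ and $\bar W$. Put $h_n=\frac{13}2b\,\mathrm{sign}(\omega_n)/\sum_{n'}|\omega_{n'}|$. Then $\omega\cdot h=13b/2$ and $|h_n|\le1040\beta_l\le a$. Let
\[
\mathcal E=\{\zeta\in\mathbf R^N:\ |\omega\cdot\zeta|\le b/2,\ \max_n|\zeta_n|\le a\}.
\]
Both parts of Lemma \ref{lem:gauss} together give
\[
\Pb(Z\in h+\mathcal E)\ge e^{-CN\beta_l^2}\,c\beta_l\,(1-a^{-2})^N.
\]
If $Z\in h+\mathcal E$, then $\max_n|Z^n|\le2a$, so $z^+=\omega\cdot Z\in[6b,7b]$. Moreover, $v^+$ is a convex combination of $G+\bar V$ and $\eta-\bar W$, so $|v^+|\le2G\le g(b)/2$. Thus $x^+\in\mathcal B_{l+1}$.
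\end{proof}

\subsection{The number of iterations}

\begin{assumption}\label{ass:s}
The operators are $C^2$, and $\rho(x)\le C(1+|x|)^s$ for some $s\ge1$. The LM iterates converge to a point $x^*$ at which $\Phi'$ has spectral radius less than $1$.
\end{assumption}

By \eqref{eq:rho}, the bound on $\rho$ holds if $|\M_i(x)|+|\Ho_i(x)|\le C(1+|x|^s)$, as in \cite[Assumption 6.5]{BGM}. No bound on the Jacobians is needed. For polynomial operators of degree at most $n\ge2$, it holds with $s=n-1$. To see this, evaluate $J_x$ at $(1-1/n)x$, where the terms of degree $n$ cancel by Euler's identity.

\begin{theorem}\label{thm:horizon}
Let $\gamma>0$ and $N_j=N$ for all $j$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{ass:s}, for $\tau=0$ and each $p\in[1,\infty)$, there are $c,C$ such that
\[
\|\tx^j-x^j\|_p\le C/\sqrt N\qquad\text{whenever }1+s+\dots+s^j\le cN.
\]
\item[(b)] For each $s>1$, the staircase problem for $g(t)=1+t^s$ satisfies Assumption \ref{ass:s} and \cite[Assumption 6.5]{BGM} with exponent $s$. On this problem,
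\[
\|\tx^j-x^j\|_1\ge\exp(s^j-CN)\qquad\text{for all }j\ge1,\ N\ge2,\ \tau\in[0,1/2].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\Xi_1,\Xi_2,\dots$ be the variables from Theorem \ref{thm:solver} for the successive iterations. They are independent. Choose a norm $|\cdot|_*$ in which $\Phi$ has Lipschitz constant $q\in(0,1)$ on a ball around $x^*$. Since $\Phi$ is $C^1$ and $x^j\to x^*$, there is $\delta>0$ such that $\Phi$ is Lipschitz on the $\delta$-ball around each $x^j$, with constant $q$ for all but finitely many $j$. The residual is bounded on the union of these balls. As long as the earlier ensemble iterates lie in their balls, Theorem \ref{thm:solver} gives
\begin{equation}\label{eq:track}
|\tx^j-x^j|_*\le C\sum_{l=1}^jq^{j-l}\Xi_l.
\end{equation}
By induction, there is $\varepsilon>0$, independent of $j$ and $N$, such that \eqref{eq:track} holds on the event $\Omega=\{\Xi_1,\dots,\Xi_j\le\varepsilon\}$. Hence $\|(\tx^j-x^j)1_\Omega\|_p\le C/\sqrt N$. Markov's inequality with exponent $c'N$, for a small $c'>0$, gives $\Pb(\Omega^{\mathrm c})\le je^{-c'N}$.

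By \eqref{eq:rho} and Theorem \ref{thm:solver}, $1+|\tx^l|\le C(1+\Xi_l)(1+|\tx^{l-1}|)^s$. Therefore
\[
1+|\tx^j|\le(1+|x^0|)^{s^j}\prod_{l=1}^j\big(C(1+\Xi_l)\big)^{s^{j-l}}.
\]
Put $s_j=1+s+\dots+s^j$, and suppose $s_j\le cN$ with $c$ small. Then the exponents $2ps^{j-l}$ are in the range allowed by Theorem \ref{thm:solver}, and independence gives $\|\tx^j-x^j\|_{2p}\le e^{Cs_j}$. By the Cauchy--Schwarz inequality,
\[
\|(\tx^j-x^j)1_{\Omega^{\mathrm c}}\|_p\le e^{Cs_j}\big(je^{-c'N}\big)^{1/(2p)}\le e^{-c'N/(4p)},
\]
after decreasing $c$ once more. This proves (a).

(b) The assumptions were checked after \eqref{eq:stair}. Let $a_1$ be a large power of $8$, and let $a_{l+1}$ be the largest power of $8$ not exceeding $2^{-l}g(a_l)$. Then $2^{-l-3}\le\beta_l\le2^{-l}$ and $\log a_{l+1}\ge s\log a_l-(l+3)\log2$. Hence, for all $l$,
\[
s^{-l}\log a_l\ge s^{-1}\log a_1-\sum_{i\ge1}(i+3)s^{-i-1}\log2.
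\]
Fix $a_1$, depending only on $s$, so large that $a_l\ge\max(8^4,\exp(2s^l))$ and $a_l^{s-1}\ge2^{l+6}$ for all $l$. Then $a_{l+1}\ge8a_l$, so $g(a_{l+1})\ge4g(a_l)$. The series $\sum(\beta_l^2+a_l^{-2})$ converges, and Lemma \ref{lem:stair} gives
\[
E|\tx^j|\ge\exp(2s^j-Cj^2-CN)\ge\exp(s^j-C'N).
\]
Since $x^j=0$, this is the claim.
\end{proof}

For $s>1$, the error of the tangent version on the staircase problem thus passes from $O(N^{-1/2})$ to more than $e^N$ within a bounded number of iterations around $j=\log_sN$. For quadratic operators with a linearly attracting limit, part (a) applies with $s=1$ and covers a number of iterations proportional to $N$.

A logarithmic limit also holds on the polynomial problem \eqref{eq:poly}, where LM converges globally. There, $\Phi'(0)=\mathrm{diag}(0,\theta(1+r)^{-1}I)$, so part (a) applies with $s=2$ by \eqref{eq:rhopoly}. On the other hand, \eqref{eq:escape} gives $E|\tx^j|\ge\exp(2^j-CN^{193})$.

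\subsection{The growth of the operators}

Write $g^{\circ n}$ for the $n$-fold composition of $g$. We say that a problem has \emph{growth $g$} if $|f(x)|+|f'(x)|\le Cg(|x|)$ for $f=\M_i$ and $f=\Ho_i$, $i=1,\dots,k$. Consider the condition
\begin{equation}\label{eq:G}
\text{for every }n\ge1,\qquad g^{\circ n}(t)\le e^t\quad\text{for all sufficiently large }t.
\end{equation}
It holds for polynomials, and for functions equal to $\exp((\log t)^a)$ for large $t$, with any $a>1$. It fails for exponentials, and already for functions with $g(g(t))=e^t$ for large $t$.

\begin{theorem}\label{thm:growth}
Let $\gamma>0$, and let $g$ be nondecreasing with $g(t)\ge2+t^2$.
\begin{enumerate}
\item[(a)] Suppose that \eqref{eq:G} holds. Fix a problem of growth $g$, an iteration $j$, and $p\in[1,\infty)$. For fixed ensemble sizes, $\tx^j$ converges in $L^p$, as $\tau\to0$, to the iterate with $\tau=0$ and the same draws. The latter converges to $x^j$ in $L^p$ as $\min(N_1,\dots,N_j)\to\infty$.
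\item[(b)] Suppose that \eqref{eq:G} fails. Then there is $j_0$ such that, on the staircase problem for $g$, $E|\tx^j|=\infty$ for all $j\ge j_0$, all ensemble sizes, and all $\tau\in[0,1/2]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Regard each quantity $X$ in Algorithm \ref{alg:ens} as a family indexed by the ensemble sizes, the member, and $\tau\in[0,1]$. Call the family \emph{tame} if $\sup Eg^{\circ n}(|X|)<\infty$ for every $n$. Since $g^{\circ n}(t)\ge t^{2^n}$, a tame family is bounded in every $L^p$. Constants are tame, and so are the Gaussian draws, by \eqref{eq:G}.

If $X$ and $Y$ are tame, then so is $g(\max(|X|,|Y|))$. This variable bounds both $|X|+|Y|$ and $|X||Y|$, so sums and products are tame. For $f=\M_i$ or $\tilde\Ho_i$, the bounds $|f(X)|\le Cg(|X|)$ and $|D_\tau f(X;Y)|\le Cg(|X|+|Y|)|Y|$ show that these quantities are tame too.

For ensemble means, let $\varphi_n(t)=\int_0^{t+1}g^{\circ n}(t')\,dt'$. This function is convex and increasing. Since $t+1\le g(t)$,
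\[
g^{\circ n}(t)\le\varphi_n(t)\le\big(g^{\circ(n+1)}(t)\big)^2\le g^{\circ(n+2)}(t).
\]
Jensen's inequality now shows that means of tame members are tame. Finally, $N/(N-1)\le2$, and the inverse in $\hat K$ has norm at most $|\tilde R_i^{-1}|$.

The iterate $\tx^j$ is obtained by a number of such operations that does not depend on the ensemble sizes. So it is tame, and $|\tx^j|^p$ is uniformly integrable. It remains to prove both limits in probability. For fixed sizes and draws, $\tx^j$ is continuous in $\tau\in[0,1]$, because $D_\tau f(x;h)$ is jointly continuous. For $\tau=0$, convergence to $x^j$ follows by induction on $j$ from Theorem \ref{thm:solver} and the continuity of $\Phi$ and $\rho$.

(b) There are an integer $n$ and arbitrarily large $t$ with $g^{\circ n}(t)>e^t$. For such $t$, let $a_1$ be the largest power of $8$ with $g(8a_1)^5\le t$. If $t$ is large, then $a_1\ge8^4$. Let $a_{l+1}$ be the largest power of $8$ not exceeding $g(a_l)$. Then
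\[
1/8\le\beta_l\le1,\qquad a_{l+1}\ge a_l^2/8\ge8a_l,\qquad g(a_{l+1})\ge g(a_l)^2/64\ge4g(a_l).
\]
Also $8a_{l+2}\ge g(a_{l+1})\ge g(8a_l)$, so $8a_{2l+1}\ge g^{\circ l}(8a_1)$. By the maximality of $a_1$,
\[
t<g(64a_1)^5\le g^{\circ4}(64a_1)\le g^{\circ5}(8a_1).
\]
Hence $8a_j\ge g^{\circ n}(t)>e^t$ for all $j\ge j_0=2n+11$. For fixed $j\ge j_0$ and fixed ensemble sizes, Lemma \ref{lem:stair} gives
\[
E|\tx^j|\ge c\exp(t-Ct^{4/5}),
\]
where $c$ and $C$ may depend on $j$ and the sizes, but not on $t$. Letting $t\to\infty$ completes the proof.
\end{proof}

\section{Conclusion}

The convergence of EnKS-4DVAR at each fixed iteration does not carry over to the whole sequence of iterates, even for a polynomial problem on which exact LM converges globally. On our problem, no constant penalty prevents divergence, and strictly increasing ensembles restore almost sure convergence of the tangent version exactly when $\sum2^{-j}\log N_j=\infty$. This shows that feedback, such as the acceptance tests in \cite{BGV,BDKR}, cannot in general be replaced by a polynomial or geometric schedule of ensemble sizes. The $L^p$ theorem of \cite{BGM} extends exactly to the growth bounds in \eqref{eq:G}. Under Assumption \ref{ass:s} with $s>1$, it extends to $\log_sN+O(1)$ iterations in the worst case, and no further.

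Near the minimizer, the excursions behind our lower bounds are very unlikely when $N$ is large, so the results are consistent with the short successful runs reported in \cite{MBG}. We proved the matching upper bounds in Theorems \ref{thm:sizes} and \ref{thm:horizon} only for tangent operators, and the thresholds for a fixed $\tau>0$ remain open. We also followed \cite{BGM} in penalizing the states at times $1,\dots,k$. The variant in \cite{MBG} penalizes time $0$ as well. This can only increase the residual $\rho$, but we have not analyzed that variant.

\end{document}
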